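# Coreset Construction via Subspace Cancellation

Claude

*Autonomous unpublished manuscript*

## Abstract

A coreset for subspace approximation is a small weighted set of rows of a matrix that nearly preserves the sum of squared distances to every $k$-dimensional subspace. Yang, Chowdhury, and Drineas showed that sampling by leverage scores and residual norms gives such a coreset of expected size $O(k\ln k/\varepsilon^2)$. We give a short, self-contained proof of this result. Two subspaces of codimension $k$ share all but at most $k$ of their dimensions, and the sampling error on the shared part cancels when the two are compared. This removes the head, tail, and cross-term estimates of the standard analyses. The one concentration bound that remains is proved by an elementary moment recursion. We also recover the four-condition form of the original theorem, sharpening one coefficient and correcting another.

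## 1 Introduction

A coreset stands in for a large point-set: it is small, yet it assigns nearly the correct cost to every candidate solution of an optimization problem. In principal component analysis and its constrained variants, the points are the rows of a matrix $A\in\mathbb R^{n\times d}$ and the candidates are the $k$-dimensional subspaces of $\mathbb R^d$, where $1\le k<d$.

We call $X\in\mathbb R^{d\times(d-k)}$ a *query* if $X^TX=I$. Then $\|AX\|_F^2$ is the sum of squared distances from the points to the subspace orthogonal to the columns of $X$. Given a weight matrix $W$, we write, for any matrix or vector $Y$ with $d$ rows,
$$\operatorname{err}(Y)=\|WAY\|_F^2-\|AY\|_F^2 .$$

**Definition 1** ([4, 11]). Let $W\in\mathbb R^{n\times n}$ be diagonal and non-negative. The matrix $WA$ is a *$(k,\varepsilon)$-coreset* of $A$ if $|\operatorname{err}(X)|\le\varepsilon\|AX\|_F^2$ for every query $X$. Its size is the number of non-zero entries of $W$.

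Yang, Chowdhury, and Drineas [11] start from any $Z\in\mathbb R^{n\times k}$ with $Z^TZ=I$ such that
$$E=A-ZZ^TA\qquad\text{satisfies}\qquad \|E\|_F\le(1+\varepsilon_0)\|A-A_k\|_F, \tag{1}$$
where $\varepsilon_0\ge0$ and $A_k$ is a best rank-$k$ approximation of $A$. Their main result, the combination of their Theorems 1 and 2, is that sampling according to the row norms of $Z$ and $E$ (Algorithm 1 below) gives a small coreset. Their proof passes through four matrix-product conditions.

### 1.1 Our Contributions

Our first contribution is a structural result with two conditions, proved by counting dimensions.

**Theorem 1.** *Let $W$ be any matrix with $n$ columns, let $X_0$ be a query, and let $\rho\ge\|AX_0\|_F^2$ and $\eta\ge0$. Assume that*
$$|\operatorname{err}(x)|\le\eta\,\big(\|Ax\|_2^2+\rho/k\big)\quad\text{for every unit vector }x\in\mathbb R^d, \tag{2}$$
$$|\operatorname{err}(X_0)|\le\eta\rho. \tag{3}$$
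*Then every query $X$ satisfies $|\operatorname{err}(X)|\le\eta\,(\|AX\|_F^2+4\rho)$.*

Second, a single sampling lemma supplies both conditions. This gives the main result of [11], for the same algorithm and every $Z$ allowed there.

**Theorem 2.** *Assume Eq. (1), let $0<\eta\le1$ and $0<\delta<1$, and run Algorithm 1 with*
$$c\ge\frac{20\,k\,\lceil\log_2(4k/\delta)\rceil}{\eta^2}.$$
*Then $W$ has at most $c$ non-zero entries in expectation. With probability at least $1-\delta$, every query $X$ satisfies*
$$|\operatorname{err}(X)|\le\eta\,\big(1+4(1+\varepsilon_0)^2\big)\,\|AX\|_F^2 .$$

For $\varepsilon_0\le1$, the choice $\eta=\varepsilon/17$ gives a $(k,\varepsilon)$-coreset of expected size $O(k\ln(2k/\delta)/\varepsilon^2)$. The size bound proved in [11] has the same order for constant $\delta$, but grows linearly in $1/\delta$. Our proof occupies Sections 2–4 and Appendix A, and it quotes no matrix concentration or trace theorem.

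Third, so that no part of the original statements is lost, we prove their four-condition form as well. It is not used for Theorem 2.

**Theorem 3.** *Assume Eq. (1), and for $\varepsilon_1,\dots,\varepsilon_4\ge0$ consider the conditions*
$$
\begin{aligned}
\|Z^TW^TWZ-I\|_2&\le\varepsilon_1, &\quad \big|\|WE\|_F^2-\|E\|_F^2\big|&\le\varepsilon_2\|E\|_F^2,\\
\|E^TW^TWE-E^TE\|_F&\le\varepsilon_3\|E\|_F^2, & \|E^TW^TWZ\|_F&\le\varepsilon_4\|E\|_F .
\end{aligned}\tag{4}
$$

*(a) If $W$ satisfies Eq. (4), then every query $X$ satisfies*
$$|\operatorname{err}(X)|\le\Big[\varepsilon_1+(\varepsilon_2+\sqrt k\,\varepsilon_3)(1+\varepsilon_0)^2+2\varepsilon_4(1+\varepsilon_0)\Big]\|AX\|_F^2 .$$

*(b) For positive $\varepsilon_1,\dots,\varepsilon_4$ and $0<\delta<1$, the output of Algorithm 1 satisfies Eq. (4) with probability at least $1-\delta$ whenever*
$$c\ge\max\left\{4\Big(1+\frac{\varepsilon_1}{3}\Big)\frac{k\ln(8k/\delta)}{\varepsilon_1^2},\ \frac{8}{\delta\min\{\varepsilon_2,\varepsilon_3\}^2},\ \frac{8k}{\delta\varepsilon_4^2}\right\}.$$

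Part (b) is [11, Theorem 4], the explicit version of their Theorem 2. Part (a) is [11, Theorem 1] with two changes. Our $\varepsilon_2+\sqrt k\,\varepsilon_3$ replaces their $\sqrt{2(\varepsilon_2^2+k\varepsilon_3^2)}$ and is never larger. Our $2\varepsilon_4$ replaces their $\varepsilon_4$. The second change is necessary: Section 5 shows that the statement is false with any coefficient smaller than 2.

### 1.2 Related Work

The size bound in Theorem 2 is known, and our contribution is its proof. Cohen, Elder, Musco, Musco, and Persu [2] analyzed leverage-plus-residual sampling under the name of projection-cost preservation. Cohen, Musco, and Musco [3] based such guarantees on the spectral condition in Eq. (2), and the normalization in Section 4 is their ridge-leverage normalization.

Simplified treatments appear in the journal version [1] of [11], which includes the factor 2 above, and in the note of Musco and Musco [7]. Both split $A$ into a head and a tail and then bound three error terms. In particular, [7, Theorem 9] starts from hypotheses similar to Eqs. (2) and (3). Its proof thresholds the singular values and controls the cross term with a separate test vector for each head direction. The proof of Theorem 1 needs none of these steps.

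The work closest to ours is that of Woodruff and Yasuda [10], whose analysis of $\ell_p$ coresets also gives a simpler proof of the result of [3]. They compare a rank-$k$ projection $P$ with an optimal one, $P^*$, by writing $A(I-P)=A(P^*-P)+A(I-P^*)$ [10, Section 1.4.3]. The idea of applying an additive-multiplicative bound to a low-rank difference is therefore already in their work. Their split takes place inside the norm, so the two parts interact and an embedding guarantee for affine spaces is needed. We split the error itself, exactly, and need to preserve only one number for the fixed part.

The Pythagorean identity behind our split appears in the dimension reduction of Sohler and Woodruff [8], which passes to the joint span of a fixed subspace and a query; see also [10, Remark 1.8 and Appendix B]. There the fixed subspace has dimension $k\cdot\mathrm{poly}(1/\varepsilon)$, whereas dimension $k$ suffices here. Recent work for $p\ne2$ [5] uses empirical-process methods.

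Finally, Lemma 4 is a dimension-free matrix concentration bound of a known type [9, Chapter 7]. Its proof specializes the exchangeable-pairs moment argument of Mackey, Jordan, Chen, Farrell, and Tropp [6] to rank-one Bernoulli sums.

## 2 Preliminaries

We write $a_i$, $z_i$, $e_i$ for the $i$-th rows of $A$, $Z$, $E$, viewed as column vectors. We use $\langle M,N\rangle=\operatorname{tr}(M^TN)$ and the positive semidefinite order $\preceq$.

Both $\|AY\|_F^2$ and $\operatorname{err}(Y)$ are sums over the columns of $Y$, and both depend on $Y$ only through $YY^T$. When the columns of $Y$ are orthonormal, they therefore depend only on its column space.

For a query $X$, the matrix $A(I-XX^T)$ has rank at most $k$, so $\|A-A_k\|_F\le\|AXX^T\|_F=\|AX\|_F$. Thus Eq. (1) gives
$$\|E\|_F\le(1+\varepsilon_0)\|AX\|_F. \tag{5}$$

## 3 Proof of the Structural Result (Theorem 1)

The column spaces of $X$ and $X_0$ have dimension $d-k$, so their intersection has dimension at least $d-2k$. Choose an orthonormal basis $B$ of the intersection, possibly empty. Extend it to orthonormal bases $[B,\,U]$ and $[B,\,U_0]$ of the two column spaces. Each of $U$ and $U_0$ has at most $k$ columns, and the contribution of $B$ cancels:
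$$\operatorname{err}(X)-\operatorname{err}(X_0)=\operatorname{err}(U)-\operatorname{err}(U_0).$$
Summing Eq. (2) over the columns of $U$, and then over those of $U_0$, gives
$$|\operatorname{err}(U)|\le\eta\,(\|AX\|_F^2+\rho),\qquad |\operatorname{err}(U_0)|\le\eta\,(\|AX_0\|_F^2+\rho)\le2\eta\rho .$$
Adding these two bounds and Eq. (3) proves the theorem. $\square$

## 4 A Randomized Algorithm for Coreset Construction

We analyze the algorithm of [11], with a convention added for the case $E=0$.

> **Algorithm 1: Leverage and Residual Sampling**
>
> **Input:** $Z$ and $E$ as in Eq. (1), and a size parameter $c>0$.
>
> **Output:** A diagonal matrix $W\in\mathbb R^{n\times n}$.
>
> 1. Set $q_i=\dfrac{\|z_i\|_2^2}{2k}+\dfrac{\|e_i\|_2^2}{2\|E\|_F^2}$, or $q_i=\dfrac{\|z_i\|_2^2}{k}$ if $E=0$.
> 2. Set $p_i=\min\{cq_i,1\}$. Independently for each $i$, let $w_i=1/p_i$ with probability $p_i$, and $w_i=0$ otherwise.
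> 3. Return $W=\operatorname{diag}(\sqrt{w_1},\dots,\sqrt{w_n})$.

The $q_i$ sum to one, so the expected size is $\sum_ip_i\le c$. The following lemma is proved in Appendix A.

**Lemma 4.** *Let $q$ be a probability vector, and draw the $w_i$ as in Step 2. Let $s\ge1$, and let $v_1,\dots,v_n$ be vectors of a common, arbitrary dimension with*
$$\sum_iv_iv_i^T\preceq I\qquad\text{and}\qquad\|v_i\|_2^2\le sq_i\quad\text{for all } i .$$
*If $0<\eta\le1$, $0<\delta<1$, and $c\ge10s\lceil\log_2(s/\delta)\rceil/\eta^2$, then $S=\sum_i(w_i-1)v_iv_i^T$ satisfies $\|S\|_2\le\eta$ with probability at least $1-\delta$.*

**Proof of Theorem 2.** Each application of Lemma 4 below has $s=2k$ and failure probability $\delta/2$.

If $E=0$, take $v_i=z_i$. Then $AX=ZY$ for $Y=Z^TAX$, and $|\operatorname{err}(X)|=|\langle Y,SY\rangle|\le\eta\|AX\|_F^2$.

Otherwise, set $\rho=\|E\|_F^2>0$. The kernel of $Z^TA$ has dimension at least $d-k$, so it contains the columns of some query $X_0$. Then $AX_0=EX_0$, and hence $\|AX_0\|_F^2\le\rho$.

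To prove Eq. (2), let $G=A^TA+(\rho/k)I$ and $v_i=G^{-1/2}a_i$, so that $\sum_iv_iv_i^T\preceq I$. For every $x$ we have $a_i^Tx=z_i^T(Z^TAx)+e_i^Tx$, and the Cauchy–Schwarz inequality gives
$$(a_i^Tx)^2\le\Big(\|z_i\|_2^2+\frac k\rho\|e_i\|_2^2\Big)\Big(\|Ax\|_2^2+\frac\rho k\|x\|_2^2\Big)=2kq_i\cdot x^TGx .$$
Taking $x=G^{-1}a_i$ shows that $\|v_i\|_2^2\le2kq_i$. Lemma 4 now yields
$$|\operatorname{err}(x)|=|x^TG^{1/2}SG^{1/2}x|\le\eta\,x^TGx\qquad\text{for all }x,$$
which is Eq. (2).

To prove Eq. (3), apply the lemma in dimension one, to $v_i=\|X_0^Te_i\|_2/\sqrt\rho$. Since $v_i^2\le\|e_i\|_2^2/\rho$, we have $\sum_iv_i^2\le1$ and $v_i^2\le2q_i$. In this case $S=\operatorname{err}(X_0)/\rho$, so the conclusion of the lemma is Eq. (3).

Both conditions hold with probability at least $1-\delta$. Theorem 1 and Eq. (5) complete the proof. $\square$

## 5 Proof of the Four-Condition Form (Theorem 3)

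**Proof of part (a).** We condense the expansion used in [2, 11] into one identity. Let $D=W^TW-I$, $F=E^TDE$, and $Y=Z^TAX$. Since $AX=ZY+EX$,
$$\operatorname{err}(X)=\big\langle Y,\ (Z^TDZ)Y+2(Z^TDE)X\big\rangle+\operatorname{tr}F-\langle F,\ I-XX^T\rangle .$$
Because $Z^TE=0$, the four left-hand sides in Eq. (4) are exactly $\|Z^TDZ\|_2$, $|\operatorname{tr}F|$, $\|F\|_F$, and $\|Z^TDE\|_F$. Also $\|X\|_2=1$ and $\|I-XX^T\|_F=\sqrt k$. The Cauchy–Schwarz inequality therefore gives
$$|\operatorname{err}(X)|\le\varepsilon_1\|Y\|_F^2+2\varepsilon_4\|Y\|_F\|E\|_F+(\varepsilon_2+\sqrt k\,\varepsilon_3)\|E\|_F^2 .$$
Now use $\|Y\|_F\le\|AX\|_F$ and Eq. (5). $\square$

**Proof of part (b).** Rows with $p_i\in\{0,1\}$ contribute no error, so we omit them from all sums. For the remaining rows $p_i=cq_i$. By independence, any fixed matrices $M_i$ satisfy
$$\mathbb E\Big\|\sum_i(w_i-1)M_i\Big\|_F^2=\sum_i\Big(\frac1{p_i}-1\Big)\|M_i\|_F^2\le\sum_i\frac{\|M_i\|_F^2}{cq_i}.$$
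For the choices $M_i=\|e_i\|_2^2$, $e_ie_i^T$, and $e_iz_i^T$, the right-hand side is at most $2\|E\|_F^4/c$, $2\|E\|_F^4/c$, and $2k\|E\|_F^2/c$, respectively. By Markov's inequality, each of the three conditions involving $E$ fails with probability at most $\delta/4$. They hold trivially if $E=0$.

For $\varepsilon_1\le1$, Lemma 4 with $v_i=z_i$ gives the remaining condition up to a constant factor in $c$. To obtain the exact constant of [11], we use the same matrix Bernstein inequality as they do [9, Theorem 1.6.2]. It states that independent, centered, symmetric $k\times k$ matrices $R_i$ with $\|R_i\|_2\le L$ and $\|\sum_i\mathbb ER_i^2\|_2\le\sigma^2$ satisfy, for $t\ge0$,
$$\mathbb P\Big(\Big\|\sum_iR_i\Big\|_2\ge t\Big)\le2k\exp\Big(-\frac{t^2/2}{\sigma^2+Lt/3}\Big).$$
Take $R_i=(w_i-1)z_iz_i^T$ and $L=2k/c$. Since $\|z_i\|_2^2/p_i\le L$, we have $\|R_i\|_2\le L$ and $\mathbb ER_i^2\preceq Lz_iz_i^T$, so we may take $\sigma^2=L$. At $t=\varepsilon_1$ the bound is at most $\delta/4$. A union bound finishes the proof. $\square$

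**The factor 2 is necessary.** Let $k=1$ and $0<t<1$, and set
$$A=\frac1{\sqrt2}\begin{pmatrix}1+t&0\\1-t&0\\0&\sqrt2\end{pmatrix},\qquad Z=\frac1{\sqrt2}\begin{pmatrix}1\\1\\0\end{pmatrix},\qquad W=\operatorname{diag}(\sqrt2,0,1),\qquad X=\begin{pmatrix}1\\0\end{pmatrix}.$$
Direct computation gives
$$Z^TW^2Z=1,\qquad E^TW^2E=E^TE=\operatorname{diag}(t^2,1),\qquad\|E^TW^2Z\|_F=t,\qquad\|A-A_1\|_F=1 .$$
Hence Eqs. (1) and (4) hold with $\varepsilon_1=\varepsilon_2=\varepsilon_3=0$, $1+\varepsilon_0=\sqrt{1+t^2}$, and $\varepsilon_4(1+\varepsilon_0)=t$. However, $\|AX\|_F^2=1+t^2$ and $\operatorname{err}(X)=2t$, which exceeds the bound $t(1+t^2)$ printed in [11, Eq. (8)]. Letting $t\to0$ rules out every coefficient below 2. The factor is present in the initial expansion of [11] and is dropped in its final step. The order of their coreset size is unaffected.

## 6 Conclusion

The errors on two queries differ only through at most $2k$ unit vectors. Consequently, a bound for single vectors and a bound for one fixed query together control all queries. For the sampling algorithm of [11], both bounds come from one elementary lemma, which gives a complete proof of the coreset guarantee with logarithmic dependence on $1/\delta$.

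## Appendix A Randomized Matrix Multiplication

We prove Lemma 4 by bounding the even moments of $S$. We first record how a rank-one update changes an odd power of a matrix.

**Lemma 5.** *Let $Q$ be symmetric, let $P=Q+\tau vv^T$ with $\tau>0$, and let $j\ge2$ be an integer. Then*
$$v^T(P^{2j-1}-Q^{2j-1})v\le j\tau\|v\|_2^2\cdot v^T(P^{2j-2}+Q^{2j-2})v .$$

*Proof.* Put $r=2j-2$. Let $x$ and $y$ range over orthonormal eigenbases of $P$ and $Q$, with eigenvalues $\alpha_x$ and $\beta_y$. The telescoping identity $P^{r+1}-Q^{r+1}=\sum_{l=0}^rP^l(P-Q)Q^{r-l}$ shows that the left-hand side equals
$$\tau\sum_{l=0}^r(v^TP^lv)(v^TQ^{r-l}v)=\tau\sum_{x,y}(v^Tx)^2(v^Ty)^2\sum_{l=0}^r\alpha_x^l\beta_y^{r-l}.$$
As $r$ is even, the AM–GM inequality gives $\alpha^l\beta^{r-l}\le\frac lr\alpha^r+(1-\frac lr)\beta^r$ for all real $\alpha,\beta$. The inner sum is therefore at most $j(\alpha_x^r+\beta_y^r)$. Summing over $x$ and $y$ gives the claim. $\square$

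**Proof of Lemma 4.** If $p_i=1$ then $w_i=1$, and if $p_i=0$ then $v_i=0$. Discarding these indices leaves $S$ unchanged. Put $L=s/c$ and $m=\lceil\log_2(s/\delta)\rceil$, so that $mL\le\eta^2/10$. The remaining indices satisfy $\|v_i\|_2^2/p_i\le L$.

Let $\mu_j=\mathbb E\operatorname{tr}S^{2j}$. By independence,
$$\mu_1=\sum_i\Big(\frac1{p_i}-1\Big)\|v_i\|_2^4\le Ls .$$

Fix $2\le j\le m$ and an index $i$, and let $\mathbb E_i$ denote expectation over $w_i$ alone. With the other weights fixed, $S$ takes some value $Q$ with probability $1-p_i$, and the value $P=Q+v_iv_i^T/p_i$ with probability $p_i$. By Lemma 5,
$$
\begin{aligned}
\mathbb E_i\big[(w_i-1)\,v_i^TS^{2j-1}v_i\big]&=(1-p_i)\,v_i^T(P^{2j-1}-Q^{2j-1})v_i\\
&\le jL\,(1-p_i)\,v_i^T(P^{2j-2}+Q^{2j-2})v_i\\
&\le jL\ \mathbb E_i\big[(w_i+1)\,v_i^TS^{2j-2}v_i\big].
\end{aligned}
$$
The last step holds because the final expectation gives weights $1+p_i$ and $1-p_i$ to the non-negative numbers $v_i^TP^{2j-2}v_i$ and $v_i^TQ^{2j-2}v_i$.

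Take full expectations and sum over $i$. The left-hand sides add up to $\mu_j$. On the right, we use $S^{2j-2}\succeq0$ together with
$$\sum_i(w_i+1)v_iv_i^T\preceq S+2I\preceq\tfrac12(S^2+5I)$$
to obtain $\mu_j\le\frac12jL\,(\mu_j+5\mu_{j-1})$. Since $jL\le1$, it follows that $\mu_j\le5mL\,\mu_{j-1}$. Iterating down to $\mu_1$ gives
$$\mu_m\le s(5mL)^m\le s(\eta^2/2)^m .$$
Finally, $\|S\|_2^{2m}\le\operatorname{tr}S^{2m}$, so Markov's inequality yields
$$\mathbb P(\|S\|_2>\eta)\le\mu_m/\eta^{2m}\le s2^{-m}\le\delta. \qquad\square$$
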